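# On the Ease of Training Over-Parametrized Neural Networks of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *neural network training (NNT)* with ReLU activations, where the architecture is an arbitrary directed acyclic graph with one source and one output. Training is hard in the worst case, yet it is easy for a two-layer network with more neurons than data points. Published extensions of this fact rely on particular wirings, such as fully connected layers.

We show that, up to a constant factor, the wiring matters only through $\rho$, the number of edges minus the number of hidden neurons. For an absolute constant $C$, **every** architecture with $\rho\ge Cn$ fits any $n$ distinct inputs with arbitrary real labels, and a deterministic polynomial-time algorithm trains it to exponentially small loss. No architecture with $\rho<n/17$ fits all such datasets. This determines the memory capacity of all these architectures, with no logarithmic factors and no assumption on depth, sparsity, bottlenecks or the spacing of the data. As a consequence, exact training is fixed-parameter tractable in the dataset size at any depth. With many outputs, in contrast, training is $\exists\mathbb R$-complete already on five data points.

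## 1 Introduction

Training a neural network is NP-hard (Judd 1988; Blum and Rivest 1988), yet large networks are routinely trained to almost zero loss. The standard explanation is over-parametrization. Its simplest form is that a two-layer ReLU network with $n$ hidden neurons fits any $n$ distinct points, and the weights solve a triangular linear system (Zhang et al. 2021).

Doron-Arad (2025) studies training on arbitrary directed acyclic graphs. He asks how hard deep networks are to train in the settings where shallow ones are easy, and how continuous training differs from discrete training. He shows that a deep architecture with specially designed activations can encode a hard discrete training problem on a single data point. He also names over-parametrization as a main difference between the two problems, on the grounds that it makes the continuous one trivial.

That last statement rests on the two-layer construction, which does not carry over to a general graph. A long path has many weights but computes only monotone functions of one variable. A network may narrow to a single neuron many times, or have its dense parts joined only by long chains. Pruning and architecture search can produce such graphs. We therefore ask the following questions.

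(i) On which architectures does over-parametrization make training easy, and how much of it is needed? In particular, is there a general formula for the memory capacity of an architecture, as Vershynin (2020) asks?

(ii) With standard activations, can the architecture alone make continuous training hard on a small dataset?

### 1.1 Neural Network Training (NNT)

We use the model of Doron-Arad (2025), with ReLU activations and the square loss.

**Input:** An *architecture* is a directed acyclic graph $N=(V=\{s\}\cup H\cup\{t\},E)$ without parallel edges, in which every vertex lies on a path from the source $s$ to the output $t$. The vertices of $H$ are the hidden neurons. We are also given a dataset $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ and a threshold $\gamma$.

**The Model:** The source holds the input $x$. An edge leaving $s$ has a weight vector in $\mathbb R^d$, and every other edge has a scalar weight. Each vertex other than $s$ adds a bias to the weighted sum of its in-neighbors. Hidden neurons then apply $a\mapsto a_+=\max(a,0)$. The value at $t$ is $f_\theta(x)$.

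**Objective:** Decide whether some $\theta$ has loss $\sum_i(f_\theta(x_i)-y_i)^2\le\gamma$. The problem is called *C-NNT* when the parameters range over $\mathbb R$, and *D-NNT* when they come from given finite sets.

**Effective Size:** Let $\deg(s)$ be the out-degree of the source, and define
$$\rho=|E|-|H|,\qquad \rho_d=\rho+(d-1)\deg(s).$$
Thus $\rho_d$ is the number of scalar weights minus the number of hidden neurons. The *memory capacity* of $N$ is the largest $n$ such that every dataset with $n$ distinct inputs can be fitted with zero loss. Inputs are in *general position* if any $d+1$ or fewer of them are affinely independent.

### 1.2 Our Results

#### Over-Parametrization on Every Architecture

Our main result answers question (i).

**Theorem 1.1.** *Let $C=15000$, and let $N$ be any architecture. Assume that either*

*(a) the inputs are distinct and $\rho\ge Cn$, or*

*(b) the inputs are in general position and $\rho_d\ge Cn$.*

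*Then for all labels there are parameters with loss zero. Moreover, given a rational instance $I$ and $\varepsilon>0$, a deterministic algorithm finds rational parameters with loss at most $\varepsilon$ in time $\mathrm{poly}(|I|,\log(1/\varepsilon))$.*

Both conditions are optimal up to a constant, for each architecture separately.

**Theorem 1.2.** *If $n>17\rho_d$, then for any $n$ inputs the label vectors that $N$ can fit have measure zero. For inputs on a line, $n>17\rho$ suffices. Consequently, the memory capacity of every architecture lies between $\lfloor\rho/C\rfloor$ and $17\rho$.*

The existence statement extends to softplus, GELU, SiLU and ELU.

**Theorem 1.3.** *Let $\phi$ be continuous, and suppose that $\phi(\lambda a)/\lambda\to a_+$ uniformly on compact sets as $\lambda\to\infty$. Under (a) or (b), loss zero is also attained when the hidden neurons use $\phi$.*

#### Small Datasets

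The answer to question (ii) depends on the number of outputs. With one output, depth is not a source of hardness.

**Theorem 1.4.** *In polynomial time, a C-NNT instance with $n$ data points can be decided or reduced to an equivalent instance with $O(n)$ edges and $d\le n$. Hence C-NNT can be decided in time $2^{O(n^2)}\cdot\mathrm{poly}(|I|)$ on all architectures.*

**Theorem 1.5.** *If the number of output vertices is unbounded, then C-NNT is $\exists\mathbb R$-complete, even with $n=5$, $d=1$, $\gamma=0$ and two hidden layers.*

### 1.3 Discussion

**Techniques:** Constructions for layered networks set aside one channel to carry the input and another to collect the output. An arbitrary graph has no spare channels, so one neuron may have to do both jobs and also compute. We let it do these jobs at very different numerical scales. A conservation identity along a spanning tree makes the large auxiliary signals cancel exactly at the output. A suitable choice of the tree then lets us use a constant fraction of all edges.

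**Discrete vs. Continuous NNT:** With adversarial finite parameter sets, no amount of over-parametrization helps. The subset sum reduction of Doron-Arad (2025), whose model has a bias on each edge, runs on any architecture with one edge per item. Give weight $1$ to a spanning tree directed towards $t$ and weight $0$ to all other edges. Let edge $e$ choose its bias from $\{0,a_e\}$, and use the single input $0$. On the other hand, the parameters of Theorem 1.1 can be rounded to polynomially many bits, so its algorithm also works on a sufficiently long fixed-point format.

**Limitations:** The constant $C$ is not optimized. Our weights span exponentially large ranges, and we make no claim about gradient descent or generalization. The algorithm approaches an exact fit, which may be irrational. Finally, the source is one vertex, so each of its neighbors sees all input coordinates. We do not treat sparse connections to individual coordinates.

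### 1.4 Previous Work

For one hidden layer, $O(\lceil n/d\rceil)$ neurons memorize $n$ points in general position. Baum (1988) proved this for threshold neurons, and Bubeck et al. (2020) for ReLU with real labels. Huang (2003) treated two sigmoid layers, Hardt and Ma (2017) residual networks, and Madden (2024) layered networks with non-polynomial activations.

The closest results concern deep fully connected networks. Yun, Sra and Jadbabaie (2019) show that $O(n)$ edges between hidden layers suffice for ReLU, provided the layers have room for the extra channels. Vershynin (2020) also allows threshold neurons. He needs $O(n\log^5n)$ edges, binary labels, separated data and no very narrow layer. Yang and Yang (2026) give trade-offs between width and depth. Theorem 1.1 obtains the linear bound for ReLU with no condition on the graph.

The number $|E|-|H|$ is known as the dimension of the path parametrization of a ReLU network (Meng et al. 2019; Verbockhaven 2026). Theorem 1.2 uses a standard dimension count, as in Yang, Li and Wang (2020). Our contribution is the matching lower bound on the capacity and the algorithm.

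Exact training is NP-hard for two-layer networks (Goel et al. 2021), even in fixed dimension (Froese and Hertrich 2023). With several outputs it is $\exists\mathbb R$-complete (Abrahamsen, Kleist and Miltzow 2021; Bertschinger et al. 2023). Doron-Arad and Mossel (2026) study deep networks with bounded bit length. Arora et al. (2018) and Brand, Ganian and Rocton (2023) give exact ReLU algorithms for restricted architectures of constant size.

We borrow several ideas. Letting a neuron zigzag across the breakpoints of earlier neurons appears in Yun, Sra and Jadbabaie (2019) and Daubechies et al. (2022). Using neurons as successive maxima and minima follows Hanin and Sellke (2017). The leaf count in Lemma 3.2 is a version of a bound of Daligault and Thomassé (2009). Lemma 5.1 uses Baum's grouping of points by hyperplanes. The proof of Theorem 1.5 is modeled on Abrahamsen, Kleist and Miltzow (2021), with outputs taking the role of data points.

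**Organization:** Section 2 sets up the conservation identity. Section 3 handles architectures with many neurons, and Section 4, the core of the paper, handles those with many edges. Section 5 proves Theorems 1.1–1.3, and Section 6 proves Theorems 1.4 and 1.5.

## 2 Preliminaries

**Notations.** We write $[\,\cdot\,]$ for an indicator, $\|\cdot\|$ for the maximum norm, and $|I|$ for the encoding size. We fix a topological order $<$ on $V$. Inputs and labels may be shifted and scaled freely. Claims about running time refer to rational data.

**Relays.** A *relay* is a hidden neuron with in-degree and out-degree $1$. Shortening a path of relays to a nonempty one changes neither $\rho$ nor $\rho_d$. The original architecture can simulate the shortened one, because a ReLU passes nonnegative values unchanged.

**Lemma 2.1.** *Shortening every path of more than two relays to two does not change which finite datasets can be fitted. Afterwards $|H|\le 8\rho-6$.*

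*Proof.* By induction, a path of relays computes an affine image of its first pre-activation $a$ clamped to an interval $[l,u]$. On a finite dataset we may take $l$ and $u$ finite. The clamp equals $u-(u-l-(a-l)_+)_+$, so two relays suffice.

The sums $\sum_{v\ne s}(\mathrm{indeg}(v)-1)$ and $\sum_{v\neq t}(\mathrm{outdeg}(v)-1)$ both equal $\rho-1$. So at most $2\rho-2$ hidden neurons are not relays. Suppressing all relays leaves a multigraph with at most $3\rho-2$ edges, each of which held at most two relays. ∎

**Signals.** We describe a network on a finite input set $X$ by a *signal* $z_v:X\to\mathbb R$ at each vertex. The signal $z_s$ is affine in $x$, and $z_t$ is an affine combination of the signals of the in-neighbors of $t$. At a hidden neuron, $z_v$ may be any affine image of the ReLU of such a combination. These signals are realized by actual parameters, since affine images can be absorbed into later weights and biases.

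An edge $e=(u,v)$ of weight $c_e$ carries the *flow* $F_e=c_ez_u$. Let $P_v$ be the total flow into $v$, with $P_s=0$, and call $h_v=z_v-P_v$ the *correction* at $v$. The choices $z_v=\max(P_v,b)$ and $z_v=\min(P_v,b)$ are allowed for every constant $b$. So is $z_v=P_v$, because $X$ is finite, and this is our default. The flows are *balanced* if, for every $u\ne t$, the flows leaving $u$ sum to $z_u$.

**Trees.** Choosing an out-neighbor $\pi(u)$ for every $u\ne t$ gives a spanning tree $T$ rooted at $t$. Let $T_w$ be the subtree of $w$, including $w$. All its vertices are at most $w$ in the order $<$. The source is always a leaf. Edges outside $T$ are called *chords*.

**Lemma 2.2.** *If the flows are balanced, then for every $w$,*
$$z_w=\sum_{v\in T_w}h_v+\sum_{\text{chords }e=(u,v)}\big([v\in T_w]-[\pi(u)\in T_w]\big)F_e. \tag{1}$$
*In particular, $z_t=\sum_{v\in V}h_v$.*

*Proof.* Sum $z_v=h_v+P_v$ over $v\in T_w$. The tree edges entering these vertices are those leaving the vertices $u\in T_w\setminus\{w\}$. Each carries $z_u$ minus the flows on the chords leaving $u$. The signals $z_u$ cancel on the two sides, which leaves (1). ∎

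In the *last-neighbor tree*, $\pi(u)$ is the last out-neighbor of $u$ in the order $<$. Two vertices are *incomparable* if neither lies in the subtree of the other.

**Lemma 2.3.** *In the last-neighbor tree, every chord $(u,v)$ satisfies $u<v<\pi(u)$ and has incomparable ends. The in-neighbors of any vertex are pairwise incomparable.*

*Proof.* The inequality is the definition of $\pi$. Every proper ancestor of $u$ is at least $\pi(u)$, so the ends of a chord are incomparable. If $u,u'$ are in-neighbors of $v$ and $u'$ is a proper ancestor of $u$, then $\pi(u)\le u'<v\le\pi(u)$, a contradiction. ∎

## 3 Architectures with Many Neurons

In this section and the next, $d=1$, $n\ge2$ and $x_1<\dots<x_n$.

**Lemma 3.1.** *If no two relays are adjacent and $|V|\ge26n$, then parameters with loss zero exist and can be computed in polynomial time.*

We give two constructions. Both fit the points from left to right. When $i<n$ points have been fitted, define
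$$\mathrm{gap}(f)=\min\{f(x_{j'})-f(x_j): j<j',\ j'>i\}.$$
The *margin* of $f$ is $\max(\mathrm{gap}(f),\mathrm{gap}(-f))$, and $f$ is *ready* if its margin is positive. Margins do not decrease as $i$ grows. The following two facts are immediate, with the convention $\mathrm{sgn}(0)=1$.

**(F1)** If $f$ has margin at least $4\|g\|$, then $f+g$ has at least half that margin, with the same orientation, and $\|f+g\|\le2\|f\|$.

**(F2)** If $\mathrm{gap}(f)\ge|\delta|$, then $h=\mathrm{sgn}(\delta)\,(f-f(x_{i+1})+|\delta|)_+$ vanishes at $x_1,\dots,x_i$ and equals $\delta$ at $x_{i+1}$. Also $\|h\|\le4\|f\|$. After $i$ is incremented, the margin of $h$ is at least the old value of $\mathrm{gap}(f)$.

Both constructions start with one *term*, $z_s=x$, and create one or two more terms in each step. In a given step, let $Z$ be $\|y\|$ plus the sum of the norms of all terms from earlier steps. Let $\delta$ be $y_{i+1}$ minus the current output at $x_{i+1}$. This output will be a sum of terms, so $|\delta|\le Z$.

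To *amplify* a ready signal is to multiply it by $\pm\lambda$, where $\lambda$ is the least positive integer that makes the margin at least $8Z$. Every new term will have margin at least $4Z$. Hence (F1) gives:

**(F3)** A nonempty sum of terms with coefficients $\pm1$ is ready if the latest step represented in it contributes only one term.

Let $q$ be the number of vertices with out-degree at least $2$.

**Lemma 3.2.** *If $q\ge3n$, the dataset can be fitted.*

*Proof.* We first build a tree with many leaves. While some vertex has at least two in-neighbors without a parent, make it the parent of all such in-neighbors. Suppose $a$ vertices get a parent in this phase. Give the others arbitrary parents.

The first phase uses at most $a/2$ parents, so there are at least $1+a/2$ leaves. The remaining vertices have disjoint out-neighborhoods, and these contain no parent from the first phase. So if $b$ of them have out-degree at least $2$, there are at least $b$ leaves besides $s$. Since $q\le a+b$, there are at least $q/3\ge n$ leaves besides $s$.

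Give tree edges weight $1$ and chords weight $0$, so that $z_w$ is the sum of the signals of the leaves in $T_w$. Process the first $n$ leaves other than $s$ in the order $<$, and give later leaves the signal $0$.

At the current leaf, take any in-neighbor $w$. Its signal is ready by (F3). Amplify it to a function $f$ with positive gap, and let the signal of the leaf be the term $h$ of (F2). This uses the chord from $w$ in the actual network, although we count no flow on it. The step fits $x_{i+1}$ and does not affect earlier points. ∎

Let $m$ be the number of vertices with an incoming chord in the last-neighbor tree.

**Lemma 3.3.** *If $m-q\ge n$, the dataset can be fitted.*

*Proof.* Let $v_1<\dots<v_m$ be these vertices, and pick one chord $e_j=(u_j,v_j)$ for each. All other chords get weight $0$. Each tree edge gets the weight that balances the flows at its tail. Thus the weight of $e_j$ affects only $v_j$ and later vertices.

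Say that $e_j$ *crosses* $w$ if its coefficient in (1) is nonzero. This implies $v_j\le w$. For each $w$ with out-degree at least $2$, *reserve* the last $e_j$ that crosses $w$, if there is one. At least $n$ chords are not reserved.

In step $j$, let the term $F_{e_j}$ be an amplification of $z_{u_j}$, which we show below to be ready. If $e_j$ is reserved, the step ends. Otherwise, (1) shows that $P_{v_j}-F_{e_j}$ is a signed sum of earlier terms. By (F1), we can choose the sign of the amplification so that $f=-\mathrm{sgn}(\delta)P_{v_j}$ has gap at least $4Z$. Let the second term be the correction $h_{v_j}=h$ of (F2). This is allowed, because $P_{v_j}+h$ is the maximum or the minimum of $P_{v_j}$ and the constant $P_{v_j}(x_{i+1})+\delta$. By Lemma 2.2, the step fits one more point. Once all points are fitted, the remaining chords get weight $0$.

It remains to show that $z_u$ is ready for $u=u_j$. Expand $z_u$ by (1). The expansion is nonempty: the first vertex of $T_u$ is either $s$ or a leaf whose chosen chord crosses $u$. Consider the latest step represented in the expansion. If its chord crosses $u$, then that chord is reserved, because $u$ has out-degree at least $2$. So the step created only one term. If its chord does not cross $u$, the step contributes only its correction. In both cases (F3) applies. ∎

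**Proof of Lemma 3.1:** Suppose neither lemma applies, so $q\le3n-1$ and $m\le4n-2$. In the last-neighbor tree, every leaf other than $s$ has an incoming chord. Hence at most $m$ vertices have two or more children, and at most $2m$ vertices have in-degree at least $2$. So there are at most $1+q+2m$ non-relays other than $t$. Each relay is entered by a chord or by the tree edge of such a non-relay. Therefore
$$|V|\le1+2(1+q+2m)+m<26n,$$
a contradiction.

For the running time, scale the data to integers, so that all terms are integer vectors. Let $R$ be the largest ratio of norm to margin among the terms. By (F1) and (F2), a step multiplies $R$ by at most $64$ and $Z$ by $O(R)$. All numbers therefore have polynomial length. ∎

## 4 Architectures with Many Edges

**Lemma 4.1.** *If $|E|\ge720n+543|V|$, then parameters with loss zero exist. Loss at most $\varepsilon$ can be reached in time $\mathrm{poly}(|I|,\log(1/\varepsilon))$.*

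The idea is as follows. Suppose a neuron sees many *ramps* $(x-\tau)_+$ with different *knots* $\tau$. It can make its pre-activation zigzag, dipping below zero only in a short notch after every third knot. Each notch adds a local correction to the output, and two notches of opposite signs fit one point.

On an arbitrary graph, three things have to be arranged:

- The in-neighbors must carry different ramps, although they also relay the corrections of other neurons.
- The large ramps and zigzags must cancel at the output.
- Each neuron that creates a ramp must still be able to read $x$ from an in-neighbor.

### 4.1 Selecting the Chords

Let $T$ be the last-neighbor tree, with leaves $s=\ell_1<\dots<\ell_k$. Let $\kappa(v)$ be the largest index of a leaf in $T_v$. The *branch* $B_i=\{v:\kappa(v)=i\}$ is a path in $T$ from $\ell_i$ to a top vertex $t_i$. By Lemma 2.3, the in-neighbors of a vertex lie on distinct branches, and so do the ends of a chord.

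We use a second order on $V$, a *post-order* $\prec$ of $T$. It lists the subtrees of the children of each vertex one after another, followed by the vertex itself. Knots will be arranged by $<$, and numerical scales by $\prec$.

Given a set of *selected* chords, call $i$ and $B_i$ *active* if a selected chord leaves $B_i$. Call a vertex a *head* if a selected chord enters it.

**Lemma 4.2.** *In polynomial time one can find a post-order $\prec$ and select at least $(|E|-3|V|)/60$ chords so that every active $i$ satisfies $i+2\le k$ and:*

**(S1)** *$\ell_{i+2}<v$ for every selected chord $(u,v)$ leaving $B_i$.*

**(S2)** *The indices $i+1$ and $i+2$ are not active, and no head lies in $B_i\cup\{\ell_{i+1},\ell_{i+2}\}$.*

**(S3)** *$t_i\prec\ell_{i+1}$ and $t_i\prec\ell_{i+2}$.*

*Proof.* Call a chord $(u,v)$ with $i=\kappa(u)$ a *candidate* if $i+2\le k$ and $\ell_{i+2}<v$. If $j$ leaves precede $v$, then its in-neighbors have distinct indices $\kappa\le j$. So at most two chords into $v$ are not candidates, and there are at least $|E|-3|V|$ candidates.

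Order the children of each vertex uniformly at random, and mark each index independently with probability $1/6$. Select a candidate if the following hold:

- $i$ is marked;
- no index in $\{i+1,i+2,\kappa(v),\kappa(v)-1,\kappa(v)-2\}\setminus\{i\}$ is marked;
- (S3) holds for $i$.

Properties (S1)–(S3) follow, using $\kappa(v)\ne i$ and $v>\ell_{i+2}$.

The vertex $t_i$ is incomparable with both $\ell_{i+1}$ and $\ell_{i+2}$. If its two lowest common ancestors with them differ, (S3) has probability $1/4$. Otherwise it has probability at least $1/3$. So a candidate is selected with probability at least $\frac16(\frac56)^5\frac14>\frac1{60}$. The method of conditional expectations makes the choice deterministic. ∎

**Outlets.** The *outlets* of an active branch $B_i$ are the selected chords leaving it and its *exit* $o_i=(t_i,\pi(t_i))$. The *position* of a selected chord is its head, and the position of $o_i$ is $t_i$. The outlets of one branch have distinct positions. The outlet $e_i^*$ whose position is last in $\prec$ is the *drain*. It will cancel the flows of the others. For an outlet $e$ of $B_i$ and a vertex $w$, define
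$$\chi_w(e)=[\mathrm{pos}(e)\in T_w]-[\mathrm{pos}(e_i^*)\in T_w].$$

A selected chord that is not a drain is *free*. Order the free chords by their heads in $\prec$, and then by the index of the branch they leave. For each vertex $w$, *reserve* the last free chord with $\chi_w\neq0$, if there is one.

**Triples and pairs.** At each head, the reserved chords split the other incoming free chords into runs. Cut each run into consecutive triples, leaving at most two chords over. There are at most $|V|$ drains, $|V|$ reserved chords and $2|V|$ runs. So $U$ selected chords give at least $(U-6|V|)/3$ triples.

A triple whose chords leave the branches $a<b<c$ *belongs to* $c$. The triples belonging to $c$ have distinct heads. List them in the order $\prec$ of their heads, and pair the first with the second, the third with the fourth, and so on. This gives at least $(U-9|V|)/6$ pairs in total.

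Using the greedy algorithm for maximum cut, give each head $v$ a sign $\sigma_v\in\{\pm1\}$ so that at least half of the pairs have heads of opposite signs. The number of such pairs is at least
$$\frac{U-9|V|}{12}\ge\frac{|E|-543|V|}{720}\ge n.$$
Keep exactly $n$ of them, and dissolve all other triples.

The *items* of a head are its remaining triples, together with each of its other incoming free chords taken singly. They are ordered by branch index. Every reserved chord is an item by itself.

### 4.2 Knots and Shapes

Shift the labels so that all are at most $-1$. Split the sorted inputs into consecutive, possibly empty, blocks $I_i$, one for each active $i$ in increasing order. The size of $I_i$ is the number of kept pairs belonging to $i$. Assign these pairs, in the order $\prec$, to the points of $I_i$ **from right to left**. The assigned point is the *target* of both triples of the pair.

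After scaling the inputs, choose knots $\tau_1<\dots<\tau_k$, with $\tau_{k+1}=\infty$, such that for every active $i$,
$$\tau_{i+1}=\tau_i+1,\qquad\tau_{i+2}=\tau_i+2,\qquad I_i\subset(\tau_{i+2},\tau_{i+3}).$$
This is possible by (S2). Let $X$ consist of the inputs and two extra points to the right of all inputs and knots. We arrange that the knots and the points of $X$ are all at least $1$ apart. Put $r_j(x)=(x-\tau_j)_+$. For active $i$, no point of $X$ lies in $[\tau_i,\tau_{i+2}]$, so
$$r_i-2r_{i+1}+r_{i+2}=0\quad\text{on }X. \tag{2}$$

The network will depend on a vector $\xi\in[-2,2]^n$, with one coordinate $\xi_p$ for each input $p$. Each item gets a *shape* $\Phi$. A single chord leaving $B_a$ has shape $r_a$.

Now consider a triple with branches $a<b<c$, head $v$ and target $p$. Let $\Phi^0$ be the continuous function that

- vanishes up to $\tau_a$ and is affine on $[\tau_a,\tau_b]$;
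- is affine on $[\tau_b,\tau_c]$, with a zero at $\tau_c-\frac12$;
- equals $x-p$ from $\tau_c$ on.

The shape of the triple is
$$\Phi=\Phi^0-\frac{1+\sigma_v\xi_p}{8(p-\tau_c)}\,r_c .$$
It is a linear combination of $r_a,r_b,r_c$, and all three coefficients are bounded away from $0$ uniformly in $\xi$.

The *notch* of the triple is $\{x\in I_c:x\le p\}$. At every point of $X$ that is to the right of $\tau_a$ and outside the notch, $\Phi$ is positive, uniformly in $\xi$. This is clear to the left of $\tau_c$, and for $x\ge p+1$ we have $\Phi(x)\ge\frac58-\frac38$. At the target,
$$\Phi(p)=-(1+\sigma_v\xi_p)/8. \tag{3}$$

### 4.3 The Weights

Let $\Lambda$ be a large integer and $D=|V|$. Put $\lambda_v=\Lambda^{3D\nu}$ if $v$ is the $\nu$-th vertex in $\prec$. The $j$-th item of a head $v$ has *level* $\Lambda^j\lambda_v$, where $1\le j<D$. For active $i$, put $G_i=\lambda_{t_i}$. The levels of the items and the numbers $G_i$ and $\Lambda G_i$ are all distinct powers of $\Lambda$.

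Each outlet $e$ gets an *amplitude* $a_e$.

- A free chord from $B_a$ to $v$ gets $\sigma_v$ times the level of its item times the coefficient of $r_a$ in the shape of that item.
- An exit $o_i$ that is not a drain gets $\Lambda G_i$.
- The drain of $B_i$ gets the value that makes the amplitudes of the outlets of $B_i$ sum to $G_i$.

For $u$ on an active branch $B_i$, let $\mu_u$ be the sum of the amplitudes of the outlets that leave $u$ or a later vertex of $B_i$. An outlet $e$ leaving $u$ gets weight $a_e/\mu_u$. An edge $(u,u')$ inside $B_i$ gets weight $\mu_{u'}/\mu_u$. All other tree edges get weight $1$, and all other chords get weight $0$. The flows are then balanced.

Let $A$ be the set of leaves that are not heads. By (S2), it contains $\ell_i,\ell_{i+1},\ell_{i+2}$ for every active $i$. The signals are as follows.

- A leaf $\ell_j\in A$ has $z_{\ell_j}=g_jr_j$. Here $g_i=g_{i+2}=1+G_i$ and $g_{i+1}=1-2G_i$ for active $i$, and $g_j=1$ otherwise.
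- A head $v$ has $z_v=\sigma_v\big((Q_v)_+-\lambda_v\big)$, where $Q_v=\lambda_v+\sigma_vP_v$. Its correction is $h_v=\sigma_v(-Q_v)_+$.
- Every other vertex has $z_v=P_v$.

For now we postulate the signals of the leaves in $A$. Lemma 4.5 will show that they can be realized.

We write $f=O(M)$ if $|f|\le KM$ and $f$ is $KM$-Lipschitz in $\xi$, where $K$ does not depend on $\Lambda$. This notation obeys the usual rules for sums, products and positive parts, and for reciprocals of quantities bounded away from $0$. For rational data, all constants below satisfy $K\le2^{\mathrm{poly}(|I|)}$. Indeed, the shapes have coefficients of polynomial length, and each induction step multiplies $K$ by a fixed factor of that size. So some $\Lambda=2^{\mathrm{poly}(|I|)}$ is large enough throughout.

**Lemma 4.3.** *The following hold on $X$.*

*(a) If $u$ lies on an active branch $B_i$, then $\mu_u\ne0$ and $z_u/\mu_u=r_i+O(\Lambda^{-2D})$.*

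*(b) If $v$ lies on no active branch, then $z_v=O(\Lambda^D\lambda_v)$.*

*(c) If $v$ is a head with shapes $\Phi_1,\Phi_2,\dots$, then $Q_v/\lambda_v=1+\sum_j\Lambda^j\Phi_j+O(1/\Lambda)$.*

*Proof.* If the drain leaves $B_i$ before $u$, then $\mu_u$ is a sum of non-drain amplitudes that includes $\Lambda G_i$. Otherwise $\mu_u$ is $G_i$ minus a sum of non-drain amplitudes. In both cases the summands have distinct orders in $\Lambda$, and the largest order is at least $G_i$. Hence $\mu_u\neq0$ and $1/\mu_u=O(1/G_i)$.

We now use induction along $<$. Apart from an edge inside an active branch, three kinds of edges bring flow into a vertex $v$.

1. *A tree edge $(u,v)$.* It carries $O(\Lambda^D\lambda_u)$, which is $O(\Lambda^{-2D}\lambda_v)$ because $u\prec v$. If $u$ lies on no active branch, this is (b). Otherwise the edge is an exit $o_i$, and we use (a). Its amplitude is $\Lambda G_i$ if it is not the drain, and $O(G_i)$ if it is.
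2. *A chord that is a drain.* All other positions of its branch, including the top, precede $v$ in $\prec$. So it carries $O(\Lambda^{-2D}\lambda_v)$.
3. *A free chord $e$ from $B_a$.* By (a), it carries $a_er_a+O(\Lambda^{-D}\lambda_v)$.

These estimates give (c), and they give (b) for $v\notin A$. For $v\in A$, (b) follows from (S3).

Statement (a) holds at $\ell_i$ because $\mu_{\ell_i}=G_i$. Let $u'$ follow $u$ on $B_i$. By (S2), only edges of the first kind bring additional flow into $u'$. Since $\lambda_{u'}\le G_i$, we get $z_{u'}/\mu_{u'}=z_u/\mu_u+O(\Lambda^{-2D})$. ∎

### 4.4 Fitting the Labels

Fix a head $v$ and a point $x\in X$. Let $j$ be the last item of $v$ whose first knot is to the left of $x$. By Lemma 4.3(c),
$$Q_v(x)=\Lambda^j\lambda_v\big(\Phi_j(x)+O(1/\Lambda)\big).$$
If there is no such item, then $Q_v(x)>0$. If $x$ lies in the notch of a triple of $v$, then $j$ is that triple, because active indices differ by at least $3$.

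Hence $h_v$ vanishes outside the notches of its triples. For a triple $f$ with head $v$, let $h_f$ equal $h_v$ on the notch of $f$ and $0$ elsewhere. Then $h_f=O(\text{level of }f)$. By Lemma 2.2 and (2),
$$z_t=\sum_{\ell_j\in A}r_j+\sum_{\text{triples }f}h_f. \tag{4}$$

**Lemma 4.4.** *For some $\xi^*\in[-2,2]^n$, the signal $z_t$ fits all labels. This $\xi^*$ can be approximated within $\varepsilon$ in time $\mathrm{poly}(|I|,\log(1/\varepsilon))$.*

*Proof.* Fix an input $p$. Let $L^+$ and $L^-$ be the levels of its two triples, indexed by the signs of their heads, and let $L=\min(L^+,L^-)$. Any other triple whose notch contains $p$ has its target to the right of $p$ in the same block. It therefore comes from an earlier pair and has level at most $L/\Lambda$. By (3) and (4),
$$z_t(p)=L^+\alpha_+-L^-\beta_++O(L/\Lambda),$$
where
$$\alpha=\frac{1+\xi_p}{8}+O(1/\Lambda),\qquad\beta=\frac{1-\xi_p}{8}+O(1/\Lambda).$$
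So $z_t(p)$ is above its label when $\xi_p=2$, and below it when $\xi_p=-2$.

The Poincaré–Miranda theorem (see Kulpa 1997) states that a continuous map from an $n$-dimensional box to $\mathbb R^n$ has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the upper face. This gives $\xi^*$.

For the algorithm, take $\xi,\xi'$ with $\Delta=\xi_p-\xi'_p\ge\frac12\|\xi-\xi'\|>0$, and mark the values at $\xi'$ by primes. For large $\Lambda$,
$$\alpha-\alpha'\ge\Delta/10,\qquad\beta'-\beta\ge\Delta/10,\qquad\alpha+\beta\ge1/5.$$
Both $\alpha_+-\alpha'_+$ and $\beta'_+-\beta_+$ are nonnegative, and one of them is at least $\Delta/20$. This is clear if $\alpha'\ge0$ or $\beta\ge0$. Otherwise $\alpha_+-\alpha'_+\ge1/5\ge\Delta/20$. The remainder changes by $O(L\Delta/\Lambda)$, so
$$z_t(p)-z_t'(p)\ge L\Delta/40. \tag{5}$$

Start from $\xi=0$ and $R=2$, and maintain $\|\xi-\xi^*\|\le R$. In each round, compare $z_t(p)$ with its label for every $p$. Decrease $\xi_p$ by $R/4$ if it is above the label, and increase $\xi_p$ by $R/4$ otherwise. Then clip $\xi$ to the box.

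By (5), every coordinate with error at least $R/2$ moves in the right direction. So all errors are now at most $3R/4$, and we replace $R$ by $3R/4$. A round needs one forward pass with rational weights of polynomial length. ∎

### 4.5 Realizing the Ramps

The signal $z_s=g_1r_1$ is affine on $X$. It remains to realize the signals of the other leaves in $A$. This is where the reserved chords are used.

**Lemma 4.5.** *Suppose that $z_t$ is within $1$ of every label. Let $\ell_b\in A\setminus\{s\}$, and let $w$ be an in-neighbor of $\ell_b$. Then on $X$, the ramp $r_b$ is the ReLU of an affine function of $z_w$.*

*Proof.* Here $\xi$ is fixed, and $O(\cdot)$ bounds values only.

Leaves before $\ell_b$ have their knots to the left of $\tau_b$. By (S1), heads before $\ell_b$ have their notches there too. So on $X\cap(\tau_b,\infty)$, the signal $z_w$ agrees with an affine function $\omega(x-\tau_b)+\zeta$. The two extra points of $X$ determine $\omega$ and $\zeta$. It suffices to show that
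$$\omega\ne0\quad\text{and}\quad(z_w(x)-\zeta)/\omega\le0\ \text{ for all }x\in X\text{ with }x<\tau_b, \tag{6}$$
since then $r_b=((z_w-\zeta)/\omega)_+$.

For $j<b$ and such an $x$, we have $r_j(x)\le r_j(\tau_b)-1$. Hence (6) holds whenever
$$z_w=M\big(r_j+O(1/\Lambda)\big)\quad\text{for some }M\ne0\text{ and }j<b. \tag{7}$$
If $w$ lies on an active branch, (7) is Lemma 4.3(a). Assume from now on that it does not. We rewrite the three kinds of summands in (1).

*Leaves.* The leaves of $A\cap T_w$ contribute $\sum_{\ell_j\in A\cap T_w}r_j+\sum_iG_i\psi_i$. Here $i$ ranges over the active indices, and $\psi_i$ is the part of $r_i-2r_{i+1}+r_{i+2}$ whose leaves lie in $T_w$.

*Chords.* For $u$ on an active branch $B_i$ we have $[\pi(u)\in T_w]=[t_i\in T_w]$, since $w\notin B_i$. So a selected chord $e$ leaving $B_i$ has coefficient $\chi_w(e)-\chi_w(o_i)$.

The total flow on all outlets of $B_i$ equals $z_{\ell_i}$ plus the flow entering $B_i$ from outside. This is $O(G_i)$ by the proof of Lemma 4.3. If $\chi_w(o_i)\ne0$, then $o_i$ is not the drain and has amplitude $\Lambda G_i$. In that case the selected chords of $B_i$ carry $-\Lambda G_i(r_i+O(1/\Lambda))$ in total.

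*Corrections at heads.* Let the triple $f$ belong to $i$, and let $e_f$ be its chord from $B_i$. The coefficient of $h_f$ is $\chi_w(e_f)+[\mathrm{pos}(e_i^*)\in T_w]$. Let $S_i$ be the sum of $h_f$ over the triples belonging to $i$. By (4), $S_i$ equals $z_t-\sum_{\ell_j\in A}r_j$ on $I_i$ and vanishes elsewhere. Since all labels are at most $-1$, we have $S_i\le0$ and $S_i=O(1)$.

Together, these give
$$
\begin{aligned}
z_w={}&\sum_{\ell_j\in A\cap T_w}r_j+\sum_i[\mathrm{pos}(e^*_i)\in T_w]\,S_i\\
&+\sum_iG_i\psi_i+\sum_i\chi_w(o_i)\,\Lambda G_i\big(r_i+O(1/\Lambda)\big)+\sum_{e\text{ free}}\chi_w(e)F_e+\sum_f\chi_w(e_f)h_f .
\end{aligned}
$$
The first line is $O(1)$. We consider two cases.

**Case 1: some $\psi_i$ or some $\chi_w(e)$ is nonzero.** Assign to each summand present in the second line its level: $G_i$, $\Lambda G_i$, or the level of its item. The last free chord with $\chi_w\ne0$, if there is one, is reserved and so is an item by itself. Its level exceeds that of every other summand in the last two sums. Therefore exactly one summand has the highest level.

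Suppose that summand comes from an exit or a reserved chord of a branch $B_j$. Then it is a nonzero multiple of $r_j+O(1/\Lambda)$. Some position of $B_j$ lies in $T_w$, so $\ell_j\le w<\ell_b$, and (7) holds.

Suppose instead that it is $G_i\psi_i$. By (2), $T_w$ contains one or two of the leaves $\ell_i,\ell_{i+1},\ell_{i+2}$. If it contains one, $\psi_i$ is a multiple of that leaf's ramp. If it contains two, $\psi_i$ is a nonzero multiple of the missing leaf's ramp. So (7) follows at once, unless $T_w$ contains exactly $\ell_i$ and $\ell_{i+1}$.

In that last situation, $w$ is a proper ancestor of $t_i$. Any selected chord $(u,v)$ leaving $B_i$ then gives $\ell_{i+2}<v<\pi(u)\le w$, by (S1). Thus $i+2<b$, and (7) holds again.

**Case 2: all $\psi_i$ and all $\chi_w(e)$ vanish.** Then $z_w$ equals the first line, and $T_w$ contains either all or none of the positions of each active branch.

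The set $A\cap T_w$ is nonempty. Indeed, a leaf of $T_w$ outside $A$ is a position of some active $B_i$, and then $t_i$ and $\ell_i$ lie in $T_w$. So the first sum is nondecreasing and has slope at least $1$ after $\tau_b$. Each $S_i$ that appears is nonpositive, and by (S1) it is supported to the left of $\tau_b$. This gives (6). ∎

**Proof of Lemma 4.1:** Take $\xi=\xi^*$ for an exact fit. For the algorithm, take a rational approximation whose loss is at most $\min(\varepsilon,1)$. Lemma 4.4 finds one in polynomial time, since $z_t$ is $2^{\mathrm{poly}(|I|)}$-Lipschitz in $\xi$. Let each leaf of $A\setminus\{s\}$ compute its ramp from one in-neighbor, as in Lemma 4.5. By induction along $<$, the resulting network has exactly the postulated signals on $X$. ∎

## 5 Proofs of Theorems 1.1–1.3

We first show how to use the vector weights at the source.

**Lemma 5.1.** *If the inputs are in general position and $\deg(s)\ge2\lceil n/d\rceil+1$, then parameters with loss zero exist and can be computed in polynomial time.*

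*Proof.* While more than $d$ inputs remain, remove the $d$ inputs on a facet of their convex hull, found by linear programming. In reverse order, this gives groups $\Gamma_1,\dots,\Gamma_{\lceil n/d\rceil}$ of at most $d$ points each. It also gives affine functions $\eta_j$ that vanish on $\Gamma_j$ and are positive on all earlier groups.

Use the last-neighbor tree. The chords leaving $s$ can carry arbitrary affine functions of $x$. Let the tree edge leaving $s$ carry minus their sum, and put $z_s=0$. Other tree edges get weight $1$, and other chords get weight $0$. Process the heads of the chords leaving $s$ in the order $<$, using two for each group, with signs $\sigma=1$ and $\sigma=-1$.

At a head $v$ for $\Gamma_j$, put $z_v=\sigma(\sigma P_v)_+$, so that $h_v=\sigma(-\sigma P_v)_+$. Let $\delta$ be the labels minus the current output. Since $v<\pi(s)$, the other flows into $v$ are already fixed. By affine independence, we can choose the flow from $s$ so that $\sigma P_v=-(\sigma\delta)_+$ on $\Gamma_j$. Add to it a large integer multiple of $\sigma\eta_j$, so that $\sigma P_v\ge0$ on earlier groups.

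By Lemma 2.2, the two heads fit $\Gamma_j$ and do not affect earlier groups. Each step adds only polynomially many bits to the numbers involved. ∎

**Proof of Theorem 1.1:** The case $n=1$ needs only the output bias. We first show that distinct inputs can be fitted when $\rho\ge14900n$.

Project the inputs injectively onto a line. Some direction $(1,M,\dots,M^{d-1})$ with an integer $1\le M\le dn^2$ does this. Shorten every path of relays to one relay. If now $|V|\ge26n$, apply Lemma 3.1. Otherwise
$$|E|\ge\rho\ge14900n>720n+543|V|,$$
and Lemma 4.1 applies. This proves (a).

For (b), we may assume $\rho<14900n$, so that $(d-1)\deg(s)>100n$. If $n\le d$, an affine function fits the data, and we pass it along any path to $t$. If $n>d$, then $\deg(s)>100n/d\ge2\lceil n/d\rceil+1$, and Lemma 5.1 applies. ∎

**Proof of Theorem 1.2:** After applying Lemma 2.1, there are $\rho_d+|H|$ weights and $|H|+1$ biases. This is at most $17\rho_d$ parameters. The map from parameters to the $n$ outputs is locally Lipschitz, so its image has measure zero when $n>17\rho_d$. Inputs on a line reduce to the case $d=1$. ∎

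**Proof of Theorem 1.3:** We claim that there are ReLU parameters $\theta(y')$ that fit $y'$ and depend continuously on $y'$, for all $y'$ in a small closed ball around the label vector $y$. This is clear for an affine fit. We check the other constructions.

- In Section 4, fix $\Lambda$. By (5), $\xi^*$ is a Lipschitz function of the labels, and all parameters are continuous in $\xi^*$.
- In Lemma 5.1, fix multiples of the functions $\eta_j$ that are large enough for the whole ball.
- In Section 3, first make every $\delta$ nonzero at $y$. Shifting the labels does this for the first one. Each later one is strictly monotone in the multiplier $\lambda$ of the preceding correction, which we increase by $1$ if needed. Then keep all multipliers and signs fixed. The condition of (F2) holds with slack, so it persists near $y$.

Now replace each ReLU by $a\mapsto\phi(\lambda a)/\lambda$, which a $\phi$-neuron computes after rescaling. Let $G(y')$ be the resulting output vector. For large $\lambda$, the distance $\|G(y')-y'\|$ is at most the radius throughout the ball. So $y'\mapsto y+y'-G(y')$ maps the ball continuously into itself. By Brouwer's theorem it has a fixed point, and there $G(y')=y$. ∎

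## 6 Training on Small Datasets

**Proof of Theorem 1.4:** If $\rho\ge Cn$, Theorem 1.1 lets us give each distinct input the mean of its labels. No function has smaller loss, so comparing this loss with $\gamma$ decides the instance.

Otherwise, Lemma 2.1 gives an equivalent architecture with $|E|\le9\rho=O(n)$. Writing the inputs in coordinates of their affine span makes $d\le n$.

To decide the reduced instance, introduce a variable for each parameter and for the value of each neuron on each input. The relation $z=p_+$ holds if and only if there are reals $a,b$ with $z=a^2$, $z-p=b^2$ and $ab=0$. The bound on the loss becomes an equation after adding a squared slack variable. Summing the squares of these quadratic equations gives one polynomial of degree $4$ in $O(n^2)$ variables. By Renegar (1992), whether a rational polynomial of degree $4$ in $r$ variables has a real zero can be decided in time $2^{O(r)}$ times a polynomial in its bit size. ∎

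**Proof of Theorem 1.5:** The encoding above shows membership in $\exists\mathbb R$. For hardness, we reduce from the standard $\exists\mathbb R$-complete problem of solving a system of real equations of the forms $a=1$, $a+b=c$ and $ab=c$.

The inputs are $1,\dots,5$. The first hidden layer has four neurons and is fully connected to the second. We identify each neuron of the second layer with its vector of five values, modulo constant vectors. This is an element of a four-dimensional space, with basis $e_1,\dots,e_4$.

With the ramps $(x-1)_+,\dots,(x-4)_+$ in the first layer, these elements can be chosen arbitrarily and independently. Each output reads some neurons of the second layer. It can have loss zero if and only if its label vector lies in their span, modulo constants.

An output with label $q\ne0$ that reads one neuron forces that neuron to be a nonzero multiple of $q$. Let $p$ be linearly independent of $q$. An output with label $p$ that reads this neuron and a second one forces the second to be a nonzero multiple of $p+aq$, for an arbitrary real $a$. In this way we create, for every variable, four neurons proportional to
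$$e_1+a_1e_4,\qquad e_2+a_2e_4,\qquad e_3+a_3e_4,\qquad e_1+a_4e_2.$$

Comparing coefficients gives:
$$
\begin{aligned}
e_1-e_j&\in\mathrm{span}(e_1+ae_4,\ e_j+be_4)&&\iff a=b\quad(j=2,3),\\
e_1+e_2-e_3&\in\mathrm{span}(e_1+ae_4,\ e_2+be_4,\ e_3+ce_4)&&\iff a+b=c,\\
e_1+e_3&\in\mathrm{span}(e_1+ae_2,\ e_2+be_4,\ e_3+ce_4)&&\iff ab=c.
\end{aligned}
$$
Outputs of the first kind force $a_1=a_2=a_3$. An output of the third kind, whose middle neuron is fixed to a multiple of $e_2+e_4$, forces $a_4=a_3$. So the four neurons encode a single real number.

Each addition and each multiplication is now enforced by one output. The equation $a=1$ is enforced by the label $e_1+e_4$ on the first neuron of $a$. Hence loss zero is attainable if and only if the system has a real solution. ∎

## References

Abrahamsen, M.; Kleist, L.; and Miltzow, T. 2021. Training neural networks is ∃R-complete. *NeurIPS*.

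Arora, R.; Basu, A.; Mianjy, P.; and Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. *ICLR*.

Baum, E. B. 1988. On the capabilities of multilayer perceptrons. *Journal of Complexity* 4(3).

Bertschinger, D.; Hertrich, C.; Jungeblut, P.; Miltzow, T.; and Weber, S. 2023. Training fully connected neural networks is ∃R-complete. *NeurIPS*.

Blum, A.; and Rivest, R. 1988. Training a 3-node neural network is NP-complete. *NeurIPS*.

Brand, C.; Ganian, R.; and Rocton, M. 2023. New complexity-theoretic frontiers of tractability for neural network training. *NeurIPS*. arXiv:2607.20811.

Bubeck, S.; Eldan, R.; Lee, Y. T.; and Mikulincer, D. 2020. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*.

Daligault, J.; and Thomassé, S. 2009. On finding directed trees with many leaves. *IWPEC*.

Daubechies, I.; DeVore, R.; Foucart, S.; Hanin, B.; and Petrova, G. 2022. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55.

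Doron-Arad, I. 2025. On the hardness of training deep neural networks discretely. *AAAI*.

Doron-Arad, I.; and Mossel, E. 2026. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.

Froese, V.; and Hertrich, C. 2023. Training neural networks is NP-hard in fixed dimension. *NeurIPS*.

Goel, S.; Klivans, A.; Manurangsi, P.; and Reichman, D. 2021. Tight hardness results for training depth-2 ReLU networks. *ITCS*.

Hanin, B.; and Sellke, M. 2017. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

Hardt, M.; and Ma, T. 2017. Identity matters in deep learning. *ICLR*.

Huang, G.-B. 2003. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Transactions on Neural Networks* 14(2).

Judd, S. 1988. On the complexity of loading shallow neural networks. *Journal of Complexity* 4(3).

Kulpa, W. 1997. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104(6).

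Madden, L. 2024. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738.

Meng, Q.; et al. 2019. G-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. *ICLR*.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation* 13(3).

Verbockhaven, M. 2026. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. arXiv:2609.18682.

Vershynin, R. 2020. Memory capacity of neural networks with threshold and ReLU activations. *SIAM Journal on Mathematics of Data Science* 2(4).

Yang, X.; and Yang, Y. 2026. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

Yang, Y.; Li, Z.; and Wang, Y. 2020. Approximation in shift-invariant spaces with deep ReLU neural networks. arXiv:2005.11949.

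Yun, C.; Sra, S.; and Jadbabaie, A. 2019. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*.

Zhang, C.; Bengio, S.; Hardt, M.; Recht, B.; and Vinyals, O. 2021. Understanding deep learning (still) requires rethinking generalization. *Communications of the ACM* 64(3).
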